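# The Cost of Perfect Supervised Learning: Below the Nyquist Count by Exactly $K\log K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang (2019) argued that bounded bandlimited functions can be learned perfectly from noiseless samples, and stated an error bound for arbitrary input distributions on a hypercube. We determine the best possible bound of this kind for large cubes in high dimension. Let $K$ be the dimension, $H$ the amplitude bound, and $D$ the Nyquist number of the cube. The smallest total squared error that a learner can guarantee over its whole learning curve is $(1+o(1))H^2D/(K\log K)$, whether the inputs are independent or adversarial. The minimax risk after $N$ samples is $H^2\min\{1,D/(NK\log K)\}$, up to absolute constants. Thus the superpolynomial decay claimed in that paper is impossible. On the other hand, learning needs $K\log K$ times fewer samples than the Nyquist count, without any sparsity assumption. No method that is linear in the labels achieves this saving.

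## 1. Introduction

The number of samples required by a bandlimited signal is a classical subject. Sampling theory assigns to a domain a number of degrees of freedom, its Nyquist number $D$, and Landau (1967) proved that stable sampling is impossible at a lower density.

Jiang (2019) proposed bandlimiting as an explanation for the success of large-scale supervised learning. That paper combines four features: exact labels, arbitrary input distributions, a large dimension $K$, and targets bounded in amplitude rather than in energy. Its Corollary 3 asserts that, for every distribution on a hypercube, the risk decays faster than any power of the sample size. Several questions follow. What is the best bound that holds for all distributions? Is $D$ the right measure of difficulty? Does it matter which bandlimited model is fitted to the data?

We show that the right measure is $D/(K\log K)$, with leading constant one. The reason is geometric. In high dimension, a peak of a bandlimited function occupies only about a $K^{-K/2}$ fraction of a Nyquist cell. Any unpredictable part of the target therefore has many opportunities to produce a high peak, and the amplitude bound forces that part to be small.

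Earlier guarantees stop at or above the Nyquist number. Bass and Gröchenig (2013) use $O(D\log D)$ uniform samples for functions concentrated on a cube. Neuman et al. (2025) treat least squares and neural networks for $K\le3$, and Krieg and Ullrich (2026) survey the general sampling theory. The best distribution-free guarantee that we can extract from earlier work is a total error of $(1+o(1))H^2D$. It follows by windowing the target and applying the Hilbert-space bound of Cesa-Bianchi, Long and Warmuth (1996). Attias et al. (2023) characterize optimal total error for general classes, up to a constant factor, by a combinatorial dimension that still has to be evaluated for each class.

In fixed dimension, an amplitude bound leaves the number of degrees of freedom unchanged (Shannon, 1948; Kolmogorov and Tikhomirov, 1959; see also the volume estimates reviewed by Temlyakov, 2016). Dimension-dependent effects of pointwise constraints are known for polynomials of fixed degree (Blekherman, 2006; Eskenazis and Ivanisvili, 2022). We know of no earlier result giving the factor $K\log K$ for bandlimited learning.

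## 2. Problem Formulation

### 2.1 The Bandlimiting Property

Let $\mathcal B$ be the class of continuous $f:\mathbb R^K\to[-H,H]$ whose distributional Fourier transform is supported in the Euclidean ball $\|\omega\|\le B$. Inputs lie in $Q=[-U,U]^K$. Define
$$
D=\frac{\operatorname{vol}(Q)\,\operatorname{vol}\{\|\omega\|\le B\}}{(2\pi)^K},
\qquad D_*=\frac{D}{K\log K}.
$$
Logarithms are natural. **We assume throughout that $BU\ge K^5$.** All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $B,U,H$. The letters $c,C$ denote positive absolute constants. Jiang also requires $f\in L^1$; this changes none of our results (Appendix A).

### 2.2 Learning as Function Fitting

A learner maps a training set $\mathcal D_N=((x_i,f(x_i)))_{i\le N}$ to a function $\hat f(\cdot\mid\mathcal D_N)$. When the inputs are drawn independently from a distribution $p$ on $Q$, its mean expected risk is
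$$
\mathcal R_N=\mathbf E_{\mathcal D_N}\mathbf E_{x\sim p}\big(\hat f(x\mid\mathcal D_N)-f(x)\big)^2 .
$$
We study the minimax risk and the minimax area under the learning curve:
$$
\mathcal R_N^*=\inf_{\hat f}\sup_{f\in\mathcal B,\,p}\mathcal R_N,
\qquad
\mathcal A^*=\inf_{\hat f}\sup_{f\in\mathcal B,\,p}\sum_{N=0}^\infty\mathcal R_N .
$$
We also study the total error on arbitrary input sequences:
$$
\mathcal L^*=\inf_{\hat f}\ \sup_{f\in\mathcal B}\ \sup_{x_1,x_2,\ldots\in Q}\ \sum_{t\ge1}\big(\hat f(x_t\mid\mathcal D_{t-1})-f(x_t)\big)^2 .
$$
Taking expectations shows that $\mathcal A^*\le\mathcal L^*$.

## 3. The Cost of Perfect Learning

### 3.1 Total Error

**Theorem 1 (total error).** *Both $\mathcal A^*$ and $\mathcal L^*$ equal*
$$
(1+o(1))\,\frac{H^2D}{K\log K}.
$$

**Proof sketch:** A Gaussian bandlimited function has about $K^{K/2}$ possible peak locations per degree of freedom. If its variance is slightly below $H^2/(K\log K)$, conditioning it to lie in $\mathcal B$ removes little randomness. This gives the lower bound.

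For the upper bound, we must rule out every other random target and every adaptive choice of inputs. From the prediction errors we build a positive density that seeks out their peaks. The sharp Hausdorff–Young inequality shows that this density stays evenly spread until its height reaches $K^{(1-o(1))K/2}$. Testing the target against it bounds the errors in terms of $H$. Full proofs are in Appendices B and C. ∎

The learner that attains this bound fits its training set exactly, and its risk tends to zero. It is therefore a perfect learner in Jiang's sense.

### 3.2 Risk at a Given Sample Size

**Theorem 2 (minimax risk).** *For all sufficiently large $K$ and all $N\ge1$,*
$$
cH^2\min\{1,D_*/N\}\le\mathcal R_N^*\le H^2\min\{1,(1+o(1))D_*/N\}.
$$
*If $N/D_*\to\infty$, the lower bound improves to $(e^{-1}-o(1))H^2D_*/N$. For $N\ge D$, the lower bound $(\frac14-o(1))H^2D_*/N$ holds even when $p$ must have a density.*

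**Proof sketch:** Average the predictors of Theorem 1. For the lower bounds, place most of the input mass where the labels are uninformative. See Appendix D. ∎

For comparison, Corollary 3 of Jiang (2019) states the bound
$$
\left[\frac{(KBU)^{n+1}H}{(n+1)!}\right]^2,\qquad N=\binom{n+K}{K}.
$$
Theorem 2 shows that this fails for large $N$, even for densities. It is also too pessimistic about when learning begins. It falls below $H^2$ only when $N\ge(BU)^K=K^{K/2+o(K)}D$, whereas a constant multiple of $D_*$ samples already gives any fixed accuracy.

## 4. Conditions for Learning Below the Nyquist Number

The optimal learner is defined through a game. For fixed accuracy, however, any interpolant works if it respects both the band limit and the amplitude bound.

**Theorem 3 (sufficient condition).** *Suppose a learner always returns a member of $\mathcal B$ with zero empirical risk. For all sufficiently large $K$, and all $f\in\mathcal B$, $p$ and $N\ge1$,*
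$$
\mathcal R_N\le CH^2(D_*/N)^{1/5}.
$$

**Proof sketch:** Theorem 1 bounds the fat-shattering dimension of $\mathcal B$, which gives uniform convergence. See Appendix E. ∎

## 5. Non-equivalence of Learners

Call a learner *linear* if its output is linear in the labels once the inputs are fixed. Examples are polynomial interpolation, least squares, and kernel regression with any kernel and regularization chosen independently of the labels.

**Theorem 4 (non-equivalence).** *Let $p$ be uniform on $Q$, and let $N=\alpha D$ with $0<\alpha<1$. Every linear learner satisfies*
$$
\sup_{f\in\mathcal B}\mathcal R_N\ge\tfrac12(1-\alpha)H^2,
$$
*whereas*
$$
\frac{(1-\alpha-o(1))H^2}{K\log K}\le\inf_{\hat f}\sup_{f\in\mathcal B}\mathcal R_N\le\frac{(1+o(1))H^2}{\alpha K\log K}.
$$

**Proof sketch:** The average error of a linear learner depends only on second moments. A random plane wave is bounded, but its second moments fill the whole band. See Appendix F. ∎

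For example, take $N\approx D/\sqrt K$. The bandlimited interpolant of least energy is linear, so its worst-case risk is at least $(\frac12-o(1))H^2$. The bandlimited interpolant of least amplitude has risk $o(H^2)$ by Theorem 3. The two models have the same band and fit the same data exactly.

## 6. Final Remarks

For noiseless, distribution-free learning, an amplitude bound is worth exactly a factor $K\log K$ in total error. This saving is polynomial while $D$ is at least exponential in $K$, so the curse of dimensionality remains.

We have not determined the leading constant of the risk at a single sample size, which lies between $1/e$ and $1$ when $N/D_*\to\infty$. We have not optimized the condition $BU\ge K^5$ or the exponent in Theorem 3, and we make no claim of computational efficiency.

# Appendix

## A. Preliminaries

Take $H=1$ and use the characters $e^{2\pi i\omega\cdot x}$. Dilate space so that the band is the centered ball $\Omega$ of volume one. Its radius satisfies $\sqrt K/5\le R\le\sqrt K/2$. The cube $Q$ now has volume $D$ and side $\ell=BU/(\pi R)\ge(2/\pi)K^{9/2}$. We will only use $\ell\ge K^{9/2}/2$. Changing the band radius by a factor $1+O(K^{-2})$ changes the Nyquist number by a factor $1+o(1)$.

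Unmarked norms and inner products are those of $L^2(\mathbb R^K)$. Let $\mathcal P$ be the space of real $L^2$ functions with spectrum in $\Omega$, and let $P$ be the orthogonal projection onto it. Put
$$
k(x)=\int_\Omega e^{2\pi i\omega\cdot x}\,d\omega,\qquad k_x=k(\cdot-x).
$$
Then $\|k_x\|=1$ and $\langle g,k_x\rangle=g(x)$ for $g\in\mathcal P$. Moreover,
$$
\|k_x-k_y\|\le\pi|x-y|,\qquad
\beta(\omega):=\operatorname{vol}\big(\Omega\cap(\Omega+\omega)\big)\le e^{-|\omega|^2/2}. \tag{1}
$$
The first bound follows from $\int_\Omega\omega_1^2\le R^2/K$. For the second, the intersection, if nonempty, lies in a ball of radius $(R^2-|\omega|^2/4)^{1/2}$.

**A window.** Fix an even probability density $\psi_0$ on $\mathbb R$ with finite variance and spectrum in $[-\frac15,\frac15]$. Enlarge $Q$ by $K^3$ on every side, and convolve its indicator with $\prod_jK^{-2}\psi_0(x_j/K^2)$. The result $w$ has spectrum in $K^{-2}\Omega$. Chebyshev's inequality and the bound on $\ell$ give
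$$
0\le w\le1,\qquad w\ge1-C/K\ \text{ on }Q,\qquad \int w\le(1+o(1))D\le2D. \tag{2}
$$
Multiplying targets with spectrum in $(1-K^{-2})\Omega$ by $w$ makes them integrable and changes risks by a factor $1+o(1)$. So our lower bounds also hold for $L^1$ targets, up to this factor.

From now on, $s=K^{-20}$ and $m=K/\log^2K$.

**Lemma 1 (peaks are thin).** *There is $\Theta=K^{-K/2+o(K)}$ such that every $g\in L^2$ with spectrum in a set of volume at most $2$ satisfies*
$$
\|g\|_m\le s\,\Theta^{1/m}\|g\|.
$$
*In particular, if $\|g\|\le1$, then $\operatorname{vol}\{|g|>s\}\le\Theta$.*

*Proof.* Let $m'=m/(m-1)$. Beckner's (1975) inequality states that, for $m\ge2$,
$$
\|g\|_m\le\big((m')^{1/m'}/m^{1/m}\big)^{K/2}\|\hat g\|_{m'}.
$$
We have $(m')^{m-1}\le e$, and Hölder's inequality gives $\|\hat g\|_{m'}\le\sqrt2\|g\|$. Take $\Theta=(\sqrt2/s)^m(e/m)^{K/2}$. ∎

## B. Proof of Theorem 1 (upper bound)

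By a further dilation, assume that the targets have spectrum in $(1-3K^{-2})\Omega$.

An *experiment* consists of a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, a random target $f$, and random points $x_t\in Q$. We require $x_t$ to be $\mathcal F_{t-1}$-measurable and $y_t=f(x_t)$ to be $\mathcal F_t$-measurable. Define
$$
\xi_t=y_t-\mathbf E[y_t\mid\mathcal F_{t-1}],\qquad
\sigma_t^2=\mathbf E[\xi_t^2\mid\mathcal F_{t-1}],\qquad
L=\sum_t\mathbf E\xi_t^2 .
$$
Thus $|\xi_t|\le2$ and $\sigma_t\le1$. Let $V$ be the supremum of $L$ over all experiments.

The next lemma adapts Littlestone's (1988) standard optimal algorithm. For related minimax arguments, see Rakhlin, Sridharan and Tewari (2015) and Attias et al. (2023).

**Lemma 2.** *If $V<\infty$, there is a learner with zero empirical risk whose total error is always at most $V$.*

*Proof.* Let $V(S)$ be the supremum over experiments whose targets agree with the data $S$. Given a new input $x$, put $r(y)^2=V(S)-V(S,x,y)\ge0$ for each feasible label $y$.

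Take feasible labels $y,y'$. Choose between them with probabilities $\lambda,1-\lambda$, query $x$, and continue with nearly optimal experiments. This gives
$$
\lambda(1-\lambda)(y-y')^2\le\lambda r(y)^2+(1-\lambda)r(y')^2.
$$
Optimizing $\lambda$ yields $|y-y'|\le r(y)+r(y')$. Hence the prediction $\hat y=\sup_y(y-r(y))$ satisfies $|\hat y-y|\le r(y)$ for every feasible $y$. The squared errors telescope to at most $V$. At an input already seen, $r=0$.

This rule is Borel measurable. Indeed, $\mathcal B$ is compact under locally uniform convergence, and there are countably many finite filtered sets. The optimal value on each is upper semicontinuous in the data, so the suprema above reduce to countable suprema of maxima of upper semicontinuous functions. ∎

It remains to show that every experiment has $L\le(1+o(1))D_*$. We use a Riesz product, truncated in the spirit of multiplicative chaos (Kahane, 1985; Berestycki, 2017).

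### Step 1: Orthogonalizing the queries

Let $a_t$ be the component of $k_{x_t}$ orthogonal to $k_{x_1},\dots,k_{x_{t-1}}$. Then $a_t$ is $\mathcal F_{t-1}$-measurable, the $a_t$ are orthogonal, and $\|a_t\|\le1$. Bessel's inequality gives
$$
\sum_ta_t(x)^2\le1\quad\text{for all }x. \tag{3}
$$
Since $fw^3\in\mathcal P$, the number $\langle fw^3,a_t\rangle$ equals $w(x_t)^3y_t$ plus an $\mathcal F_{t-1}$-measurable term. With $F=\sum_t\xi_ta_t$, it follows that
$$
\mathbf E\int fw^3F=\sum_t\mathbf E\,w(x_t)^3\xi_t^2\ge(1-o(1))L. \tag{4}
$$
As $\mathbf E\|F\|^2\le L$, Cauchy–Schwarz gives the preliminary bound $L\le2D$.

### Step 2: Revealing the variance profile in advance

Let $\varphi$ be the Gaussian density with $\hat\varphi(\omega)=e^{-|\omega|^2/8}$, and put $v=\sum_t\xi_t^2a_t^2$.

We claim that we can enlarge the filtration, decreasing $L$ by at most $e^{-cK}D$, so that the following holds. There is a bounded $\mathcal F_0$-measurable function $\bar v$ such that every random nonnegative $\mu\in L^1\cap L^2$ satisfies
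$$
\mathbf E\int|v-\bar v|\,\mu\le e^{-cK}D+C\big(D\,\mathbf E\|\varphi*(\mu-w^2)\|^2\big)^{1/2}. \tag{5}
$$

For $b\in\mathbb R^n$, let $v_b=\sum_tb_ta_t^2$ and $\Phi=\sum_tb_t\,\hat a_t\otimes\hat a_t$. Then $\|\Phi\|_2\le|b|$ and
$$
\hat v_b(\omega)=\int\Phi(\zeta,\omega-\zeta)\,d\zeta.
$$
The integrand is supported on a set of volume $\beta(\omega)$. By Cauchy–Schwarz and (1), $v_b=\varphi*u_b$, where $u_b$ is linear in $b$ and
$$
\int e^{|\omega|^2/4}|\hat u_b(\omega)|^2\,d\omega\le|b|^2. \tag{6}
$$
Take $b_t=\xi_t^2$ and $u=u_b$. Then $\mathbf E|b|^2\le4L\le8D$.

Put $W=\varphi*w^2$, so that $0\le W\le1$ and $\int W\le2D$. On functions with spectrum in $\Omega/2$, the quadratic form $g\mapsto\int g^2W$ has trace at most $2^{1-K}D$. Let $e_1,\dots,e_r$ be its orthonormal eigenfunctions with eigenvalue above $2^{-K/2}$. Thus $r\le2^{1-K/2}D$.

Let $Z_j$ be $\langle u,e_j\rangle$ rounded to an integer toward zero, and set $\bar u=\sum_jZ_je_j$ and $\bar v=\varphi*\bar u$. Split $u-\bar u$ into its frequencies outside $\Omega/2$, its component on the remaining eigenfunctions, and the rounding error. By (6),
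$$
\|u-\bar u\|\le|b|,\qquad
\int(u-\bar u)^2W\le3\big(e^{-K/400}|b|^2+2^{-K/2}|b|^2+r\big). \tag{7}
$$
Comparing each $Z_j$ with the distribution $2^{-|z|}/3$ on $\mathbb Z$ bounds the entropy of $Z=(Z_j)$:
$$
\operatorname{Ent}(Z)\le2r+\sum_j\mathbf E|Z_j|\le2r+\sqrt{8rD}\le e^{-cK}D.
$$

Now adjoin $Z$ to every $\mathcal F_t$. This gives an experiment with the same $a_t$ and new errors $\xi_t'$. Pinsker's inequality and the chain rule for mutual information give
$$
L-L'=\sum_t\mathbf E(\xi_t-\xi_t')^2\le2\sum_tI(y_t;Z\mid\mathcal F_{t-1})\le2\operatorname{Ent}(Z).
$$
For $b_t'=(\xi_t')^2$ we therefore have $\mathbf E|b-b'|^2\le32\operatorname{Ent}(Z)$. By (6) and (7), $u'=u_{b'}$ satisfies
$$
\mathbf E\|u'-\bar u\|^2\le CD,\qquad \mathbf E\int(u'-\bar u)^2W\le e^{-cK}D.
$$
Finally,
$$
\int|v'-\bar v|\,\mu\le\int|u'-\bar u|\,\big(W+\varphi*(\mu-w^2)\big).
$$
Cauchy–Schwarz gives (5) for the new experiment. We work with it from now on and drop the primes. Step 1 applies to it as well.

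### Step 3: A density that seeks out peaks

Fix $\delta\in(0,\frac12)$, and take $K$ large in terms of $\delta$. Define
$$
M=K^{(1-\delta)K/2},\qquad q=\frac{2\log M}{(1+\delta)^3},\qquad
\theta(x)=\pm\sqrt{\frac{q}{|\bar v(x)|+K^{-2}}}.
$$
The sign is the same for all $x$, and we will use both choices. Note that $|\theta|\le K^2$.

Starting from $\rho_0=1$, set
$$
A_t=\{x:\rho_{i-1}(x)\le M\text{ and }|a_i(x)|\le s\text{ for all }i\le t\},
$$
$$
\rho_t=\rho_{t-1}(1+z_t),\qquad z_t=\theta\xi_ta_t\mathbf 1_{A_t}.
$$
The sets $A_t$ decrease and are $\mathcal F_{t-1}$-measurable. So $\tau(x)=\#\{t:x\in A_t\}$ is a stopping time.

Since $|z_t|\le2K^{-18}$, each $\rho_t(x)$ is a martingale with values in $(0,2M]$. Put $\mu_t=w^2\rho_t$ and $\mu=\mu_n$. In particular, $\mathbf E[\mu\mid\mathcal F_0]=w^2$.

### Step 4: The density stays evenly spread

We show that
$$
\Delta:=\mathbf E\|\varphi*(\mu-w^2)\|^2\le CK^{-16}D. \tag{8}
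$$
Let $\kappa=\varphi*\varphi$, so that $0\le\kappa\le(4\pi)^{K/2}$. Orthogonality of martingale increments, followed by conditional Jensen, gives
$$
\begin{aligned}
\Delta&=\sum_t\mathbf E\,\sigma_t^2\|\varphi*(\theta a_t\mathbf 1_{A_t}\mu_{t-1})\|^2
\le\sum_t\mathbf E\,\sigma_t^2\|\varphi*(\theta a_t\mathbf 1_{A_t}\mu)\|^2\\
&\le K^4\,\mathbf E\iint\kappa(x-y)\,|\Gamma(x,y)|\,\mu(x)\mu(y)\,dx\,dy,
\end{aligned}
$$
where $\Gamma(x,y)=\sum_{t\le\tau(x)\wedge\tau(y)}\sigma_t^2a_t(x)a_t(y)$.

Put $g_x=\sum_{t\le\tau(x)}\sigma_t^2a_t(x)a_t\in\mathcal P$. By (3), $\|g_x\|\le1$. Since $\Gamma(x,y)$ equals $g_x(y)$ or $g_y(x)$,
$$
|\Gamma(x,y)|\le s+\mathbf 1\{|g_x(y)|>s\}+\mathbf 1\{|g_y(x)|>s\}.
$$
We have $\mathbf E\|\varphi*\mu\|^2\le2\Delta+4D$, $\mu\le2M$ and $\mathbf E\int\mu\le2D$. Lemma 1 now yields
$$
\Delta\le K^4s(2\Delta+4D)+8K^4(4\pi)^{K/2}M\Theta D.
$$
Here $\Delta$ is finite and $M\Theta=K^{-\delta K/2+o(K)}$. This proves (8).

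### Step 5: Little mass is stopped

We show that
$$
\mathbf E\int_{A_n^c}\mu\le CK^{-6}D. \tag{9}
$$
Every point of $A_n^c$ falls under one of three cases.

*(i) Some $|a_t(x)|$ exceeds $s$.* The spectrum of $wa_t$ has volume at most $(1+K^{-2})^K\le2$. By Hölder's inequality and Lemma 1,
$$
\int w^2|a_t|^m\le\|wa_t\|_m^2\,\|a_t\|_m^{m-2}\le s^m\Theta\|wa_t\|^2.
$$
By (3), $\sum_t\|wa_t\|^2\le2D$. So these points have $\mu$-mass at most $4M\Theta D$.

*(ii) $v(x)>|\bar v(x)|+K^{-2}$.* By (5) and (8), these points have expected mass at most $K^2\cdot CK^{-8}D$.

*(iii) $\rho_n(x)>M$ and $\sum_tz_t(x)^2\le q$.* For $|z|$ small in terms of $\delta$, expanding logarithms gives
$$
(1+z)^{1+\delta}\le(1+(1+\delta)z)\exp\big(\tfrac12\delta(1+\delta)^2z^2\big).
$$
The product $\prod_t(1+(1+\delta)z_t(x))$ is positive and has mean one. Therefore
$$
\mathbf E\big[\rho_n(x)\mathbf 1_{\rm(iii)}\big]\le M^{-\delta}e^{\delta(1+\delta)^2q/2}\le e^{-\delta^2q/2}.
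$$
Integrating against $w^2$ and adding the three cases proves (9).

### Step 6: Testing the target

Put $G=\sum_t\xi_ta_t\mu_{t-1}$ and $\nu=\mu-w^2$. We use martingale orthogonality and conditional Jensen again, and then orthogonality of the $a_t$:
$$
\mathbf E\|P(G-w^2F)\|^2\le\mathbf E\sum_t\|P(\nu a_t)\|^2
\le\mathbf E\|P\nu P\|_{\rm HS}^2=\mathbf E\int|\hat\nu|^2\beta\le\Delta.
$$
Here $\nu$ acts by multiplication, and the last step uses $\beta\le\hat\varphi^2$. Since $fw\in\mathcal P$ and $\|fw\|^2\le2D$, equations (4) and (8) give
$$
(1-o(1))L\le\mathbf E\int fwG+CK^{-8}D. \tag{10}
$$

Splitting the sum defining $G$ at $\tau(x)$ gives
$$
G=\frac{\mu-w^2}{\theta}+\mu Y,\qquad Y(x)=\sum_{t>\tau(x)}\xi_ta_t(x).
$$
The function $Y$ vanishes on $A_n$. By (3), $\mathbf E[Y(x)^2\mid\mathcal F_{\tau(x)}]\le1$. Also, $\mu(x)\mathbf 1_{A_n^c}(x)$ is $\mathcal F_{\tau(x)}$-measurable. Hence (9) gives $\mathbf E\int\mu|Y|\le CK^{-6}D$.

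Average (10) over the two signs of $\theta$. The terms containing $w^2/\theta$ cancel. Since $|fw|\le1$ and $\theta$ is $\mathcal F_0$-measurable,
$$
(1-o(1))L\le\mathbf E\int\frac{w^2}{|\theta|}+CK^{-6}D.
$$
Equation (5), with $w^2$ in place of $\mu$, gives $\mathbf E\int w^2|\bar v|\le L+e^{-cK}D$. By Cauchy–Schwarz and (2),
$$
(1-o(1))L\le\sqrt{(1+o(1))\frac Dq\,\big(L+3K^{-2}D\big)}+CK^{-6}D.
$$
Since $K^{-2}D=o(D/q)$, we conclude that
$$
L\le(1+o(1))\frac Dq=(1+o(1))\frac{(1+\delta)^3}{1-\delta}\,D_*.
$$
All estimates are uniform over experiments, and $\delta$ is arbitrary. Lemma 2 gives $\mathcal L^*\le(1+o(1))D_*$. ∎

## C. Proof of Theorem 1 (lower bound)

Fix a small $\eta>0$, and take $K$ large in terms of $\eta$. Put $\chi(t)=-\log\Pr(|\mathcal N(0,t)|\le1)$. Elementary Gaussian estimates give
$$
\chi(t)\le C_\eta\,t\exp\Big(-\frac1{2(1+\eta)t}\Big)\qquad(t>0). \tag{11}
$$
Šidák's (1967) inequality states that, for a standard Gaussian vector $b$ and vectors $u_j$,
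$$
-\log\Pr\big(|\langle b,u_j\rangle|\le1\text{ for all }j\big)\le\sum_j\chi(|u_j|^2).
$$
It extends to countable families by a monotone limit. We call $\chi(|u_j|^2)$ the *cost* of a constraint. This use of the inequality follows the volume estimates of Gluskin (1989).

**Lemma 3 (a bounded prior).** *Let $d=n/D\in[K^{-2},2K]$, and suppose $\gamma^2:=D_*/((1+\eta)^3n)\le1$. Draw $z_1,\dots,z_n$ independently and uniformly from $Q$. For standard Gaussian $b\in\mathbb R^n$, put*
$$
f_b=\gamma\sum_ib_ik_{z_i},\qquad J=-\log\Pr\nolimits_b\big(\|f_b\|_\infty\le1+6\eta\big).
$$
*Then $\mathbf E_zJ\le n\big(\chi(\gamma^2/\eta^2)+e^{-K}\big)$.*

*Proof.* Let $h=1/(\sqrt K\log K)$, $\Lambda=h\mathbb Z^K$ and $\Lambda'=(h/K)\mathbb Z^K$. Write $[x]$ for $x$ rounded down to $\Lambda$, so that $|x-[x]|\le1/\log K$. Let $\bar k_x$ be $k_x$ clipped to $[-s,s]$. For a function $\psi$, put
$$
X_\psi=\gamma\sum_ib_i\psi(z_i),\qquad S_\psi=\sum_i\psi(z_i)^2.
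$$
Impose the following constraints:

- (a) $|\gamma b_i|\le\eta$ for all $i$.
- (b) $|X_\psi|\le1$ for $\psi=\bar k_x$, $x\in\Lambda$.
- (c) $|X_\psi|\le\eta$ for $\psi=\bar k_x-\bar k_{[x]}$, $x\in\Lambda'$.
- (d) $|X_\psi|\le\eta$ for $\psi=k_x-\bar k_x$, $x\in\Lambda'$, whenever at least five of the $\psi(z_i)$ are nonzero.

These imply $|f_b|\le1+5\eta$ on $\Lambda'$. Every point is within $1/(K\log K)$ of $\Lambda'$. Bernstein's inequality $\|\nabla f_b\|_\infty\le2\pi R\|f_b\|_\infty$ then gives $\|f_b\|_\infty\le1+6\eta$.

The constraints (a) cost $n\chi(\gamma^2/\eta^2)$. For the others, we use the following observation. If an event $E$ is contained, for each $i$, in an event of probability at most $\epsilon$ that is independent of $z_i$, then
$$
\mathbf E[S_\psi\mathbf 1_E]\le\epsilon\,\mathbf ES_\psi. \tag{12}
$$

In (b), $\mathbf ES_\psi\le d$ and each summand is at most $s^2$. If $S_\psi>(1+\eta)d$, the sum with any one term removed exceeds $(1+\eta/2)d$. By Chernoff's bound, the latter event has probability at most $e^{-K^2}$. If $S_\psi\le(1+\eta)d$, the exponential factor in (11) is at most $K^{-(1+\eta)K/2}$. So by (12), the expected cost is at most $C_\eta K^{-(1+\eta)K/2}\mathbf ES_\psi$.

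In (c), equation (1) gives $\mathbf ES_\psi\le\pi^2d/\log^2K$, and each summand is at most $4s^2$. The same argument, with threshold $20d/\log^2K$, bounds the expected cost by $K^{-2K}\mathbf ES_\psi$.

In (d), at least four nonzero terms remain after any one term is removed. By Lemma 1, this has probability at most $(d\Theta)^4$. The expected cost is therefore at most $K^{-2K+o(K)}\mathbf ES_\psi$.

Finally, Parseval's identity gives, for every $z$,
$$
\sum_{x\in\Lambda}k_x(z)^2=h^{-K}=K^{K/2+o(K)},\qquad
\sum_{x\in\Lambda'}k_x(z)^2=(K/h)^K=K^{3K/2+o(K)}.
$$
Thus the $S_\psi$ sum to at most $nh^{-K}$ in (b), and to at most $4n(K/h)^K$ in each of (c) and (d). The total expected cost of (b)–(d) is at most $nK^{-\eta K/2+o(K)}\le ne^{-K}$. ∎

For fixed $z_1,\dots,z_n$, our prior is $f=f_b/(1+6\eta)$, with $b$ conditioned on $\|f_b\|_\infty\le1+6\eta$. It is supported on $\mathcal B$. The next lemma shows that exact labels cannot exploit the conditioning.

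**Lemma 4.** *Let $b$ have density at most $e^J$ with respect to standard Gaussian measure. Let $A$ be a linear map into a Hilbert space, with $\|Ab\|\ge|b|$ on a subspace of dimension $n_0$. Every estimate of $Ab$ from $j$ fixed linear functionals of $b$ has mean squared error at least*
$$
(1-\eta)(n_0-j)-J/\eta.
$$

*Proof.* Intersect the given subspace with the kernels of the functionals. The result $E$ has dimension at least $n_0-j$. Write $b=b_E+b_\perp$. The estimate depends only on $b_\perp$. Projecting its error onto $AE$ shows that the squared error $X$ is at least $|b_E-a|^2$, for some $a\in E$ depending only on $b_\perp$.

Under Gaussian measure, the mean of $e^{-\eta X}$ is therefore at most $(1+2\eta)^{-\dim E/2}$. Under the given law, Jensen's inequality yields
$$
e^{-\eta\mathbf EX}\le e^J(1+2\eta)^{-\dim E/2}.
$$
Now use $\log(1+2\eta)\ge2\eta(1-\eta)$. ∎

Choose $\gamma_0\in(0,\eta)$, depending only on $\eta$, with $\chi(\gamma_0^2/\eta^2)\le\eta^2/4$. Take
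$$
n=\big\lceil D_*/((1+\eta)^3\gamma_0^2)\big\rceil.
$$
Then $\gamma\le\gamma_0$ and $K^{-2}\le d=o(1)$. The Gram matrix $\mathbf G=(k(z_i-z_j))_{i,j}$ satisfies $\mathbf E\|\mathbf G-I\|_{\rm HS}^2\le n^2/D=dn$. By Lemma 3 and Markov's inequality, we can fix distinct points with
$$
J\le\eta^2n,\qquad\|\mathbf G-I\|_{\rm HS}^2\le\eta^3n.
$$
At least $(1-\eta)n$ eigenvalues of $\mathbf G$ are then at least $1-\eta$. The vector of values $(f(z_i))_i$ is $\gamma\mathbf Gb/(1+6\eta)$. By Lemma 4, estimating it from any $j$ of its entries incurs mean squared error at least $\gamma^2(n-j-C\eta n)$.

Let $p$ give mass $\lambda\le1/n$ to each of $z_2,\dots,z_n$ and the remaining mass to $z_1$. After $N$ samples, the expected number of unseen points is at least $(n-1)(1-\lambda)^N$. Hence every learner satisfies
$$
\mathbf E_f\mathcal R_N\ge\lambda D_*\big((1-\lambda)^N-C\eta\big). \tag{13}
$$
Take $\lambda=1/n$ and sum over $0\le N<\lceil n/\sqrt\eta\rceil$. This gives
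$$
\mathcal A^*\ge D_*\big(1-e^{-1/\sqrt\eta}-C\sqrt\eta\big).
$$
Since $\eta$ is arbitrary and $\mathcal A^*\le\mathcal L^*$, Theorem 1 follows. ∎

## D. Proof of Theorem 2 (minimax risk)

Average the first $N+1$ predictors of Lemma 2. By convexity, the average has risk at most $V/(N+1)$. The zero predictor has risk at most $1$. This proves the upper bound.

Taking $\lambda=1/\max\{n,N\}$ in (13) gives
$$
\mathcal R_N^*\ge(e^{-1}-C\eta)\,D_*/\max\{n,N\},\qquad n\le C_\eta D_*.
$$
Fixing $\eta$ gives the first lower bound. Letting $\eta$ be arbitrarily small gives the second. For densities we need another prior.

**Lemma 5.** *There is a prior on $\mathcal B$ under which every estimate based on the values at $j$ fixed points satisfies*
$$
\frac1D\,\mathbf E\int_Q(\hat f-f)^2\ge\frac{1-j/D-C\eta}{K\log K}.
$$

*Proof.* Let $T$ be the operator on $L^2(Q)$ with kernel $k(x-y)$. Then $0\le T\le I$, $\operatorname{tr}T=D$ and $\operatorname{tr}T^2=\int|\hat{\mathbf 1}_Q|^2\beta$.

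The probability density $|\hat{\mathbf 1}_Q|^2/D$ gives mass at most $C/(\ell t)$ to each set $\{|\omega_i|>t\}$. It therefore gives mass at least $1-CK^3/\ell=1-o(1)$ to $K^{-2}\Omega$, where $\beta\ge(1-K^{-2})^K$. So $\operatorname{tr}(T-T^2)=o(D)$, and at least $(1-o(1))D$ eigenvalues of $T$ exceed $1-\eta$.

Apply Lemma 3 with $n=\lceil KD\rceil$. By (11), $\mathbf EJ=o(D)$. Put $Ab=d^{-1/2}\sum_ib_ik_{z_i}|_Q$. Independence gives
$$
\mathbf E\,AA^*=T^2,\qquad\mathbf E\|AA^*-T^2\|_{\rm HS}^2\le n/d^2=o(D).
$$
We can thus fix the $z_i$ so that $J\le\eta^2D$ and at least $(1-\eta)D$ eigenvalues of $AA^*$ exceed $1-3\eta$. On $Q$ we have $f=\gamma\sqrt d\,Ab/(1+6\eta)$, where $\gamma^2d=1/((1+\eta)^3K\log K)$. Lemma 4 finishes the proof. ∎

Now let $N\ge D$. Write $Q=[0,\ell]^K$ and $Q'=[K^3,\ell]^K$. Draw $f_0$ from the prior of Lemma 5 for the cube $Q'$ and the band $(1-K^{-2})\Omega$. Their Nyquist number is $(1-o(1))D$.

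The function $w_0(x)=(\operatorname{sgn}*\psi_0)(x_1/K^2)$ is bounded by $1$ and has spectrum in $K^{-2}\Omega$. It vanishes on the face $x_1=0$ and equals $1-o(1)$ on $Q'$. Put $f_1=(1-1/K)w_0f_0$.

Let $g$ be an independent real trigonometric polynomial of degree $N$ in each variable. Choose its period larger than $\ell$, and large enough that its spectrum lies in $\Omega$. Draw its coefficients uniformly from a cube small enough that $|g|\le1/K$. The target is $f=f_1+g\in\mathcal B$.

Define $p_\varepsilon$ as follows. With probability $D/(2N)$, draw a uniform point of $Q'$. Otherwise draw $u$ uniformly from $Q$ and return $(\varepsilon u_1,u_2,\dots,u_K)$. For $0<\varepsilon\le1$, this distribution has a density. Let $\mathcal E_\varepsilon$ be the Bayes mean squared error, averaged over $Q'$, for estimating $f_1$ from $N$ samples of $f$ with inputs drawn from $p_\varepsilon$.

For $\varepsilon=0$, give $g$ to the learner. Samples on the face are then uninformative, and the expected number of other samples is $D/2$. Lemma 5 gives
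$$
\mathcal E_0\ge(\tfrac12-C\eta)/(K\log K).
$$

As $\varepsilon\to0$, the coupled inputs converge to almost surely distinct points. At $N$ distinct points, the map from the coefficients of $g$ to its values is surjective. After conditioning on $f_1$ and on all but $N$ suitable coefficients, the label vector is an invertible affine image of a vector with a density. Its law is continuous in that affine map, in total variation. Hence the joint law of $f_1$ and the labels converges in total variation. Estimates may be clipped to $[-1,1]$, so the loss is bounded and $\mathcal E_\varepsilon\to\mathcal E_0$.

For small $\varepsilon>0$, the Bayes risk for $f$ under $p_\varepsilon$ is therefore at least
$$
\frac D{2N}\big(\sqrt{\mathcal E_\varepsilon}-1/K\big)^2\ge\big(\tfrac14-C\eta\big)\frac{D_*}N. \qquad∎
$$

## E. Proof of Theorem 3 (sufficient condition)

Let $\operatorname{fat}(\epsilon)$ be the largest number of points of $Q$ at which $\mathcal B$ realizes every sign pattern with margin $\epsilon$ around some levels $h_i$. By convexity, $\mathcal B$ then realizes every vector $(h_i\pm\epsilon)_i$ exactly. An adversary can thus force squared error $\epsilon^2$ at each of these points, and Theorem 1 gives $\operatorname{fat}(\epsilon)\le2D_*/\epsilon^2$.

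Mendelson and Vershynin (2003) proved that a class bounded by $1$ has, in $L^2$ of any probability measure and for $0<\epsilon<1$, an $\epsilon$-net of logarithmic size at most $C\operatorname{fat}(c\epsilon)\log(2/\epsilon)$. Here this is at most $CD_*/\epsilon^3$.

Apply symmetrization, and then the maximal inequality for finitely many Rademacher sums to a net for the empirical measure. This gives
$$
\mathbf E\sup_{g\in\mathcal B}\Big[\int(g-f)^2dp-\frac1N\sum_i(g-f)(x_i)^2\Big]
\le C\epsilon+C\sqrt{\frac{D_*}{N\epsilon^3}}.
$$
For $N>D_*$, take $\epsilon=(D_*/N)^{1/5}$. For $N\le D_*$, the claim is trivial. ∎

## F. Proof of Theorem 4 (non-equivalence)

The bounds for the optimal learner follow from Lemma 5 and Theorem 2.

For linear learners, take $f(x)=\cos(2\pi\omega\cdot x+\phi)$, with $\omega$ uniform on $\Omega$ and an independent uniform phase $\phi$. Its second-moment operator on $L^2(Q)$ is $T/2$, where $T$ is as in Lemma 5. Once the inputs are fixed, the output of a linear learner lies in a fixed subspace of dimension at most $N$. Therefore
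$$
\mathbf E_f\mathcal R_N\ge\frac{\operatorname{tr}T-N\|T\|}{2D}\ge\frac{1-\alpha}2. \qquad∎
$$
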